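\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\textnormal{Nash-gap}}
\newcommand{\reg}{\textnormal{Nash-regret}}

\title{Policy Gradient in Average-Reward Markov Potential Games:\\
A Short Proof without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit independent learning in Markov potential games with long-run average rewards. The main theorem of Cheng, Zhou, Kumar and Tian (2024) states that projected policy gradient ascent with exact gradients finds an $\epsilon$-Nash equilibrium in $O(1/\epsilon^2)$ iterations, using a learning rate set by the second largest eigenvalue of the induced Markov chains. We give a short, self-contained proof with the same assumptions, the same learning rate, and the same dependence on every parameter. The proof needs no smoothness estimate and takes no second derivative. It consists of a first-order bound on the stationary distribution and one telescoping sum over the agents. It also avoids a step of the original argument that fails for non-reversible chains. The same telescoping sum gives the regret bounds for the proximal-Q and natural policy gradient algorithms.
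\end{abstract}

\section{INTRODUCTION}

In a Markov potential game, one function of the joint policy records the gain from every unilateral deviation. An agent that improves its policy while the others stand still therefore raises this potential. Under independent learning all agents move at once, and the task of a convergence proof is to show that their moves do not cancel.

The usual way to show this is to prove that the potential is smooth and then apply the theory of projected gradient ascent. For the average reward criterion, this route was taken by \citet{cheng}. Most of the work there goes into second derivatives of the stationary distribution. This paper shows that those derivatives can be dispensed with.

\subsection{Contributions}
\begin{itemize}
\item We prove Theorem~1 of \citet{cheng}, the regret bound for independent projected policy gradient ascent, for their learning rate and every smaller one, from any initial policy (Theorem~\ref{thm:pg}). The complete proof is in Appendices~\ref{app:2} and~\ref{app:main}. Beyond elementary facts on finite Markov chains, the only result it quotes is Harnack's inequality on the disc.
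\item We bound the sensitivity of the stationary distribution through eigenvalues, with no reversibility assumption. The key fact is that an agent who changes its policy at one state changes the stationary mass of that state by a factor of at most four times the mixing coefficient (Lemma~\ref{lm:one}).
\item As by-products we obtain their other two oracle-based regret bounds, for proximal-Q and natural policy gradient (NPG), over somewhat larger ranges of learning rates (Theorems~\ref{thm:pq} and~\ref{thm:npg}). We do not treat their sample-based results.
\end{itemize}

\paragraph{Comparison with Previous Works}
The only earlier proof of Theorem~\ref{thm:pg} that we know is the original one. It uses analytic perturbation of eigenvectors and Hartogs' theorem, estimates the first, second and mixed derivatives of the stationary distribution, assembles these into two smoothness constants, and then quotes an ascent lemma and a gradient-mapping lemma. Here a single first-order estimate and Lemma~\ref{lm:sim} replace all of this. The original derivative estimates also assume that a transition matrix contracts zero-sum vectors at the rate of its second eigenvalue. That is false for general ergodic chains (Appendix~\ref{app:notes}), and Lemma~\ref{lm:one} is what allows us to keep the stated learning rate without it.

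\subsection{Related Works}
\paragraph{Markov Potential Games}
For discounted rewards, the smoothness approach is due to \citet{leonardos} and \citet{zhang21}. \citet{ding} analyze proximal-Q without smoothness, using a decomposition over pairs of agents and a second-order performance difference lemma. We borrow from them, and from the proximal-Q analysis of \citet{cheng}, the way the Nash gap is read off from the projection inequality. Switching the agents one at a time inside the performance difference lemma appears in \citet{zhang22} and \citet{alatur}, where the potential is itself the value function of some reward. Lemma~\ref{lm:sim} adapts that device to an arbitrary potential. The last step of our NPG proof follows \citet{zhang22}.

\paragraph{Average Reward MDPs}
The performance difference and policy gradient formulas are classical \citep{sutton,evendar}. \citet{kumar} prove smoothness for a single agent, with constants that involve the norm of a matrix inverse and not only eigenvalues. Lemma~\ref{lm:sens}(a) is essentially the trace bound of \citet{seneta}, and we include its proof. We have not seen Lemma~\ref{lm:one} elsewhere, but its method comes from the gain margin problem in robust control \citep{tannenbaum,kt}: stability along a segment of systems forces an analytic function to omit a ray, and this limits how fast the function can vary.

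\section{PRELIMINARIES}

We keep the setting and notation of \citet{cheng}.

\subsection{Average Reward Markov Potential Games}
There are $N$ agents and $S$ states. Agent $i$ has a finite action set $\mathcal A_i$ of size at most $A_{\max}$, and a reward $r_i(s,\mathbf a)\in[0,1]$ that depends on the state and the joint action. The next state has law $P(\cdot|s,\mathbf a)$. A policy $\pi_i\in\Pi_i$ assigns a distribution $\pi_i(\cdot|s)\in\triangle(\mathcal A_i)$ to each state. A joint policy $\pi\in\Pi=\prod_i\Pi_i$ plays $\pi(\mathbf a|s)=\prod_i\pi_i(a_i|s)$ and induces a state transition matrix $P_\pi$. The subscript $-i$ refers to the agents other than $i$.

\begin{assumption}
$P_\pi$ is irreducible and aperiodic for every $\pi\in\Pi$.
\end{assumption}

This is assumed throughout. The stationary distribution $\nu^\pi$, a row vector, is then unique, positive and continuous in $\pi$. The average reward of agent $i$ is $\rho_i^\pi=\sum_{s,\mathbf a}\nu^\pi(s)\pi(\mathbf a|s)r_i(s,\mathbf a)$.

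\begin{definition}
The game is an average reward Markov potential game if some $\Phi:\Pi\to\mathbb R$ satisfies $\Phi(\pi')-\Phi(\pi)=\rho_i^{\pi'}-\rho_i^{\pi}$ whenever $\pi'_{-i}=\pi_{-i}$. We write $C_\Phi:=\max_{\pi,\pi'}|\Phi(\pi)-\Phi(\pi')|$.
\end{definition}

\begin{definition}
List the eigenvalues of $P_\pi$ as $1=\lambda_1,\lambda_2,\dots,\lambda_S$, in order of decreasing modulus. The mixing coefficient and the distribution mismatch coefficient are
\[
\kappa_0:=\max_{\pi\in\Pi}\frac1{1-|\lambda_2(P_\pi)|},\qquad
D:=\max_{\pi,\pi'\in\Pi}\max_s\frac{\nu^\pi(s)}{\nu^{\pi'}(s)},
\]
with $\kappa_0:=1$ if $S=1$.
\end{definition}

The chain on state-action pairs has the same nonzero eigenvalues as $P_\pi$, so it defines the same $\kappa_0$.

\subsection{Value Functions and Their Properties}
Write $\spn f:=\max f-\min f$ and $\tv{x}:=\frac12\norm{x}_1$. Centering $f$ shows that
\begin{equation}\label{eq:holder}
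|\ip{x,f}|\le\tv{x}\,\spn f\qquad\text{whenever the entries of $x$ sum to zero.}
\end{equation}

In this subsection, fix an agent $i$ and an arbitrary reward $r(s,\mathbf a)\in[0,1]$ with average $\rho^\pi$. The differential value functions are
\begin{align*}
V^\pi(s)&:=\sum_{n\ge0}\mathbb E_\pi\big[r(s^{(n)},\mathbf a^{(n)})-\rho^\pi\,\big|\,s^{(0)}=s\big],\\
Q^\pi(s,\mathbf a)&:=r(s,\mathbf a)-\rho^\pi+\sum_{s'}P(s'|s,\mathbf a)V^\pi(s'),\\
\Qb^\pi(s,a_i)&:=\sum_{a_{-i}}\pi_{-i}(a_{-i}|s)\,Q^\pi(s,a_i,a_{-i}).
\end{align*}
They satisfy $V^\pi(s)=\ip{\Qb^\pi(s,\cdot),\pi_i(\cdot|s)}$ and $\spn\Qb^\pi(s,\cdot)\le\spn Q^\pi(s,\cdot)$. For $r=r_i$ we write $V_i^\pi$, $Q_i^\pi$ and $\Qb_i^\pi$.

\begin{lemma}[Performance difference]\label{lm:pd}
For all $\pi,\sigma\in\Pi$,
\begin{equation}\label{eq:pd}
\rho^\sigma-\rho^\pi=\ip{\nu^\sigma,h^\sigma},\qquad\text{where}\quad
h^\sigma(s):=\ip{Q^\pi(s,\cdot),\sigma(\cdot|s)-\pi(\cdot|s)}.
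\end{equation}
If $\sigma_{-i}=\pi_{-i}$, then $h^\sigma(s)=\ip{\Qb^\pi(s,\cdot),\sigma_i(\cdot|s)-\pi_i(\cdot|s)}$. Hence $\rho^\pi$ is differentiable along $\Pi_i$, and $\nabla_{\pi_i}\rho^\pi$ has entries $\nu^\pi(s)\Qb^\pi(s,a_i)$.
\end{lemma}

A gradient along $\Pi_i$ is determined up to one additive constant per state. These constants do not affect projections onto $\Pi_i$.

\begin{lemma}[One-state mismatch]\label{lm:one}
If $\pi,\pi'\in\Pi$ differ only in the distribution used by agent $i$ at state $s$, then $\nu^\pi(s)\le4\kappa_0\,\nu^{\pi'}(s)$.
\end{lemma}

For discounted visit counts with discount factor $1-1/\kappa_0$, the corresponding ratio is trivially at most $\kappa_0$. Harnack's inequality shows that removing the discount costs at most a factor of four.

\begin{lemma}[Sensitivity bounds]\label{lm:sens}
For every $\pi\in\Pi$ and every state $s$:
\begin{enumerate}
\item[(a)] $\spn Q^\pi(s,\cdot)\le S\kappa_0$;
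\item[(b)] $\nu^\pi(s)\spn\Qb^\pi(s,\cdot)\le4\kappa_0$;
\item[(c)] $\tv{\nu^{\pi'}-\nu^\pi}\le\kappa_0\sqrt{SA_{\max}}\,\norm{\pi_i'-\pi_i}_2$ whenever $\pi'_{-i}=\pi_{-i}$.
\end{enumerate}
\end{lemma}

Part (c) comes from multiplying (a) and (b). Appendix~\ref{app:2} proves the three lemmas.

\subsection{Performance Metric}
For iterates $\pi^0,\pi^1,\dots$, let $\gap(t):=\max_i\max_{p\in\Pi_i}\big(\rho_i^{p,\pi^t_{-i}}-\rho_i^{\pi^t}\big)$. The policy $\pi^t$ is an $\epsilon$-Nash equilibrium when $\gap(t)\le\epsilon$. The two regrets are
\[
\reg(T):=\frac1T\sum_{t=0}^{T-1}\gap(t),\qquad
\reg^*(T):=\frac1T\sum_{t=0}^{T-1}\gap(t)^2 .
\]

\section{POLICY GRADIENT ALGORITHM}

From now on the game has a potential $\Phi$. In independent projected policy gradient ascent, all agents simultaneously set
\begin{equation}\label{eq:pg}
\pi_i^{t+1}=\Proj_{\Pi_i}\big(\pi_i^t+\beta\nabla_{\pi_i}\rho_i^{\pi^t}\big),
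\end{equation}
where $\Proj$ is the Euclidean projection.

We first compare a simultaneous move from $\pi$ to $\pi'$ with the gains that the agents predict for themselves. Put
\[
u_i(s):=\pi_i'(\cdot|s)-\pi_i(\cdot|s),\qquad g_i(s):=\ip{\Qb_i^\pi(s,\cdot),u_i(s)},
\]
and let $u_i=\pi_i'-\pi_i$ and $u=(u_1,\dots,u_N)$ be the stacked vectors. For $0\le i\le N$, let $\sigma^i:=(\pi_1',\dots,\pi_i',\pi_{i+1},\dots,\pi_N)$ and $\nu^i:=\nu^{\sigma^i}$.

\begin{lemma}[Simultaneous updates]\label{lm:sim}
Suppose that $H,G,d_1,\dots,d_N\ge0$ satisfy, for all $i$ and $s$,
\[
\spn Q_i^\pi(s,\cdot)\le H,\qquad \tv{u_i(s)}\le d_i,\qquad \tv{\nu^i-\nu^{i-1}}\le Gd_i .
\]
Then
\[
\Phi(\pi')-\Phi(\pi)\ge\sum_i\ip{\nu^i,g_i}-2H(1+G)\sum_{j<i}d_id_j .
\]
\end{lemma}

Every Q function here is evaluated at the old policy $\pi$, so we never need to know how value functions vary with the policy. By Lemma~\ref{lm:sens}(a) and (c), the hypotheses always hold with
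\begin{equation}\label{eq:choice}
H=S\kappa_0,\qquad G=2\sqrt S\,\kappa_0,\qquad d_i=\tfrac12\sqrt{A_{\max}}\,\norm{u_i}_2 .
\end{equation}

The learning rate of \citet{cheng} is $1/L_\Phi$, where
\[
L_\Phi:=N\big(\kappa_0^2S^{3/2}A_{\max}+\kappa_0(SA_{\max}+2A_{\max})+A_{\max}\big).
\]
We use $L_\Phi$ only as a number, and do not assume that it is a smoothness constant.

\begin{theorem}\label{thm:pg}
For any $\pi^0\in\Pi$ and any $0<\beta\le1/L_\Phi$, the iterates \eqref{eq:pg} satisfy
\[
\reg^*(T)\le\frac{12D^2SC_\Phi}{\beta T}.
\]
In particular, $\beta=1/L_\Phi$ gives $\reg^*(T)\le12D^2L_\Phi C_\Phi S/T$.
\end{theorem}

The second statement is Theorem~1 of \citet{cheng}, whose argument ends with the constant $32$. At that learning rate, one of the first $O(NC_\Phi D^2S^{5/2}A_{\max}\kappa_0^2/\epsilon^2)$ iterates is an $\epsilon$-Nash equilibrium.

The proof, in Appendix~\ref{app:main}, shows that a step $u$ raises the potential by at least $\norm{u}_2^2/(4\beta)$, while the Nash gap before the step is at most $\sqrt{3S}\,D\norm{u}_2/\beta$.

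\section{PROXIMAL-Q ALGORITHM}

This section and the next give further applications of Lemma~\ref{lm:sim}. They use four more constants from \citet{cheng}:
\begin{gather*}
1-\Gamma:=\min_{\pi,s}\nu^\pi(s),\qquad
\kappa:=\tfrac12\max_{r,i,\pi}\spn\Qb^\pi,\qquad
\kappa_1:=\max_\pi\norm{(I-P_\pi+\one\nu^\pi)^{-1}}_\infty,\\
\kappa_Q:=\kappa+2\kappa_1+S\kappa_1(\kappa+\kappa_1)+S\kappa\kappa_1^2 .
\end{gather*}
In the definition of $\kappa$, the reward $r$ ranges over all rewards with values in $[0,1]$.

\begin{lemma}\label{lm:two}
For all $\pi,\pi'\in\Pi$,
\[
\Phi(\pi')-\Phi(\pi)\ge\sum_i\ip{\nu^i,g_i}
-\frac12\min\Big\{L_\Phi\sum_{i,s}\norm{u_i(s)}_2^2,\ (N-1)\kappa_Q\sum_{i,s}\norm{u_i(s)}_1^2\Big\}.
\]
\end{lemma}

The proximal-Q update is $\pi_i^{t+1}(\cdot|s)=\Proj_{\triangle(\mathcal A_i)}\big(\pi_i^t(\cdot|s)+\beta\Qb_i^{\pi^t}(s,\cdot)\big)$ for all $i$ and $s$. In the conditions on $\beta$ below, a fraction with denominator zero is read as $+\infty$.

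\begin{theorem}\label{thm:pq}
If $0<\beta\le\max\big\{\frac{1-\Gamma}{(N-1)\kappa_QA_{\max}},\frac{1-\Gamma}{L_\Phi}\big\}$, the proximal-Q iterates satisfy
\[
\reg(T)\le\sqrt D\Big(\kappa\sqrt{A_{\max}}+\frac2\beta\Big)\sqrt{\frac{2\beta C_\Phi}{T}} .
\]
\end{theorem}

This contains Theorem~3 of \citet{cheng}, whose condition on $\beta$ has $\kappa_Q+S\kappa^2$ and $2L_\Phi$ in place of $\kappa_Q$ and $L_\Phi$. See Appendix~\ref{app:4} for the proofs.

\section{NATURAL POLICY GRADIENT}

Independent NPG starts from the uniform policy and sets $\pi_i^{t+1}(a_i|s)\propto\pi_i^t(a_i|s)\exp\big(\beta\Qb_i^{\pi^t}(s,a_i)\big)$. Let $c_T$ be the minimum, over $i$, $s$ and $t<T$, of the mass that $\pi_i^t(\cdot|s)$ puts on the maximizers of $\Qb_i^{\pi^t}(s,\cdot)$. The iterates have full support, so $c_T>0$.

\begin{theorem}\label{thm:npg}
If $0<\beta\le\max\big\{\frac{1-\Gamma}{(N-1)\kappa_Q},\frac{1-\Gamma}{L_\Phi}\big\}$ and $\beta\le\frac1{2\kappa}$, the NPG iterates satisfy
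\[
\reg^*(T)\le\frac{3C_\Phi}{c_T\,\beta(1-\Gamma)T}.
\]
\end{theorem}

Since $c_T\ge c:=\inf_Tc_T$, this implies the bound in Theorem~4 of \citet{cheng}. They assume isolated stationary points in order to obtain $c>0$ in a separate lemma, which we neither use nor reprove. See Appendix~\ref{app:5} for the proof.

\section{CONCLUSION}
The oracle-based regret bounds for average-reward Markov potential games follow from first-order sensitivity of the stationary distribution and a telescoping sum. They hold at the published learning rates, whether or not the induced chains are reversible. The sample-based theory also needs a bound on the mixing time, and that lies outside this paper.

\appendix

\section{PROOFS OF SECTION 2}\label{app:2}

\begin{proof}[Proof of Lemma~\ref{lm:pd}]
Average $Q^\pi(s,\mathbf a)-V^\pi(s)$ with weights $\nu^\sigma(s)\sigma(\mathbf a|s)$. The result is $\ip{\nu^\sigma,h^\sigma}$. It is also $\rho^\sigma-\rho^\pi$, because after inserting the definition of $Q^\pi$ the two $V^\pi$ terms cancel by stationarity. If $\sigma_{-i}=\pi_{-i}$, summing over $a_{-i}$ gives the second form of $h^\sigma$. The gradient formula follows because $\nu^\sigma\to\nu^\pi$ as $\sigma_i\to\pi_i$.
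\end{proof}

The next proof uses Harnack's inequality \citep{ahlfors}: if $v$ is positive and harmonic on the open unit disc and $0\le x\le y<1$, then
\begin{equation}\label{eq:harnack}
v(y)\le\frac{1+p}{1-p}\,v(x),\qquad p=\frac{y-x}{1-xy}.
\end{equation}
This is the usual statement for $x=0$, applied to $w\mapsto v\big(\frac{w+x}{1+xw}\big)$ at $w=p$.

\begin{proof}[Proof of Lemma~\ref{lm:one}]
Let $\varrho:=1-1/\kappa_0$. For every $\sigma\in\Pi$, the polynomial
\[
\chi_\sigma(z):=\frac{\det(I-zP_\sigma)}{1-z}=\prod_{j\ge2}\big(1-z\lambda_j(P_\sigma)\big)
\]
has no zero in the disc $|z|<1/\varrho$. So $f:=\chi_{\pi'}/\chi_\pi$ is holomorphic on that disc.

The matrices $P_\pi$ and $P_{\pi'}$ differ only in row $s$, so $I-zP_\pi$ and $I-zP_{\pi'}$ have the same $(s,s)$ cofactor. By Cramer's rule, for $0\le z<1$,
\[
f(z)=\frac{(I-zP_\pi)^{-1}(s,s)}{(I-zP_{\pi'})^{-1}(s,s)}
=\frac{\sum_{n\ge0}z^nP_\pi^n(s,s)}{\sum_{n\ge0}z^nP_{\pi'}^n(s,s)} .
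\]
Both sums lie in $[1,\frac1{1-z}]$, so $0<f(\varrho)\le\kappa_0$. Multiplying both by $1-z$ and letting $z\uparrow1$ gives $f(1)=\nu^\pi(s)/\nu^{\pi'}(s)$. It remains to show that $f(1)\le4f(\varrho)$. If $\varrho=0$ then $f\equiv1$, so assume $\varrho>0$.

For $\theta\in[0,1]$, the policy $\sigma=((1-\theta)\pi_i+\theta\pi_i',\pi_{-i})$ lies in $\Pi$. A determinant is linear in each row, so $\chi_\sigma=(1-\theta)\chi_\pi+\theta\chi_{\pi'}$. Hence $1-\theta+\theta f$ has no zero in the disc for any $\theta\in[0,1]$, which says that $f$ takes no value in $(-\infty,0]$. The principal root $\sqrt f$ is therefore holomorphic with positive real part. Apply \eqref{eq:harnack} to $v(w)=\operatorname{Re}\sqrt{f(w/\varrho)}$ with $x=\varrho^2$ and $y=\varrho$. Here $p=\varrho/(1+\varrho+\varrho^2)\le1/3$, so $\sqrt{f(1)}\le2\sqrt{f(\varrho)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:sens}]
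(a) Let $W:=\sum_{n\ge0}(P_\pi^n-\one\nu^\pi)$ and $r^\pi(s):=\sum_{\mathbf a}\pi(\mathbf a|s)r(s,\mathbf a)$. Then $V^\pi=Wr^\pi$, $W\one=0$, and $W=P_\pi W+I-\one\nu^\pi$. For $x\ne y$, the last identity gives $W(x,y)<(P_\pi W)(x,y)$, and the right side is an average of column $y$. So each column of $W$ attains its maximum on the diagonal. Since $0\le r^\pi\le1$, all states $x,x'$ satisfy
\[
V^\pi(x)-V^\pi(x')\le\sum_y\big(W(y,y)-W(x',y)\big)r^\pi(y)
\le\tr W=\sum_{j\ge2}\frac1{1-\lambda_j}\le(S-1)\kappa_0 .
\]
Thus $\spn Q^\pi(s,\cdot)\le1+\spn V^\pi\le S\kappa_0$.

(b) Given $a_i$, let $\pi'$ agree with $\pi$ except that agent $i$ always plays $a_i$ at $s$. Lemma~\ref{lm:pd} gives $\rho^{\pi'}-\rho^\pi=\nu^{\pi'}(s)\big(\Qb^\pi(s,a_i)-V^\pi(s)\big)$. By Lemma~\ref{lm:one} and $\rho^{\pi'}\in[0,1]$,
\[
\nu^\pi(s)\big(\Qb^\pi(s,a_i)-V^\pi(s)\big)=\frac{\nu^\pi(s)}{\nu^{\pi'}(s)}\big(\rho^{\pi'}-\rho^\pi\big)
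\in\big[-4\kappa_0\rho^\pi,\ 4\kappa_0(1-\rho^\pi)\big].
\]
This interval has length $4\kappa_0$ and does not depend on $a_i$.

(c) Take as reward the indicator of the set of states where $\nu^{\pi'}>\nu^\pi$, so that $\rho^{\pi'}-\rho^\pi=\tv{\nu^{\pi'}-\nu^\pi}$. By the mean value theorem, Lemma~\ref{lm:pd} and \eqref{eq:holder}, some $\sigma$ on the segment from $\pi$ to $\pi'$ satisfies
\[
\rho^{\pi'}-\rho^\pi\le\frac{\sqrt{A_{\max}}}2\sum_sb(s)\,\norm{\pi_i'(\cdot|s)-\pi_i(\cdot|s)}_2,
\qquad b(s):=\nu^\sigma(s)\spn\Qb^\sigma(s,\cdot).
\]
Parts (a) and (b) give $b(s)\le S\kappa_0\nu^\sigma(s)$ and $b(s)\le4\kappa_0$. Hence $\sum_sb(s)^2\le4S\kappa_0^2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{PROOFS OF SECTION 3}

\subsection{Proofs of Lemma~\ref{lm:sim} and Theorem~\ref{thm:pg}}\label{app:main}

Write $e_i:=\sum_{j<i}d_j$.

\begin{proof}[Proof of Lemma~\ref{lm:sim}]
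Fix $i$. Apply \eqref{eq:pd} with reward $r_i$ and base policy $\pi$, once to $\sigma^i$ and once to $\sigma^{i-1}$. These two policies differ only for agent $i$, so
\begin{equation}\label{eq:split}
\Phi(\sigma^i)-\Phi(\sigma^{i-1})=\rho_i^{\sigma^i}-\rho_i^{\sigma^{i-1}}
=\ip{\nu^i,h^{\sigma^i}-h^{\sigma^{i-1}}}+\ip{\nu^i-\nu^{i-1},h^{\sigma^{i-1}}}.
\end{equation}
Changing one factor of the product at a time shows that
\[
\tv{\sigma^{i-1}(\cdot|s)-\pi(\cdot|s)}=\tv{\sigma^{i-1}_{-i}(\cdot|s)-\pi_{-i}(\cdot|s)}\le e_i .
\]
By \eqref{eq:holder}, $|h^{\sigma^{i-1}}(s)|\le He_i$. By \eqref{eq:holder} again, the last term of \eqref{eq:split} is at least $-2GHd_ie_i$.

Next consider the function $a_{-i}\mapsto\ip{Q_i^\pi(s,\cdot,a_{-i}),u_i(s)}$, whose absolute value is at most $Hd_i$. Its mean under $\sigma^{i-1}_{-i}(\cdot|s)$ is $h^{\sigma^i}(s)-h^{\sigma^{i-1}}(s)$, and its mean under $\pi_{-i}(\cdot|s)$ is $g_i(s)$. By \eqref{eq:holder}, these means differ by at most $2Hd_ie_i$. So \eqref{eq:split} is at least $\ip{\nu^i,g_i}-2H(1+G)d_ie_i$. Sum over $i$.
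\end{proof}

We record two properties of the projection onto a simplex $\triangle$. Let $q\in\triangle$ and $q'=\Proj_\triangle(q+y)$. The optimality condition is $\ip{y,p-q'}\le\ip{q'-q,p-q'}$ for all $p\in\triangle$. Taking $p=q$ gives the first inequality below, and $\norm{p-q'}_2\le\sqrt2$ gives the second:
\begin{equation}\label{eq:proj}
\ip{y,q'-q}\ge\norm{q'-q}_2^2,\qquad
\ip{y,p-q}\le\sqrt2\,\norm{q'-q}_2+\ip{y,q'-q}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pg}]
Let $\pi=\pi^t$ and $\pi'=\pi^{t+1}$, and take $H,G,d_i$ from \eqref{eq:choice}. The projection in \eqref{eq:pg} acts on each state separately. So \eqref{eq:proj} applies with $q=\pi_i(\cdot|s)$, $q'-q=u_i(s)$ and $y=\beta\nu^\pi(s)\Qb_i^\pi(s,\cdot)$.

\emph{Step 1: the potential increases.}
By \eqref{eq:proj}, $\beta\nu^\pi(s)g_i(s)\ge\norm{u_i(s)}_2^2$. Together with \eqref{eq:holder}, this shows $0\le g_i\le Hd_i$. Since $\tv{\nu^i-\nu^\pi}\le G(d_i+e_i)$,
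\[
\ip{\nu^i,g_i}\ge\ip{\nu^\pi,g_i}-GHd_i(d_i+e_i)\ge\frac{\norm{u_i}_2^2}\beta-GHd_i(d_i+e_i).
\]
Insert this into Lemma~\ref{lm:sim} and use $\sum_i(d_i^2+2d_ie_i)=(\sum_id_i)^2\le NA_{\max}\norm{u}_2^2/4$:
\begin{align*}
\Phi(\pi')-\Phi(\pi)
&\ge\frac{\norm{u}_2^2}\beta-H\sum_i\big(Gd_i^2+(3G+2)d_ie_i\big)
\ge\frac{\norm{u}_2^2}\beta-H\Big(\frac{3G}2+1\Big)\Big(\sum_id_i\Big)^2\\
&\ge\Big(\frac1\beta-\frac{NA_{\max}(3S^{3/2}\kappa_0^2+S\kappa_0)}4\Big)\norm{u}_2^2
\ge\Big(\frac1\beta-\frac{3L_\Phi}4\Big)\norm{u}_2^2
\ge\frac{\norm{u}_2^2}{4\beta}.
\end{align*}

\emph{Step 2: the step length bounds the Nash gap.}
Since $1/\beta\ge L_\Phi\ge2S\kappa_0\sqrt{A_{\max}}$, Lemma~\ref{lm:sens}(a) and \eqref{eq:holder} give $\ip{y,u_i(s)}\le\frac14\norm{u_i(s)}_2$. As $\sqrt2+\frac14\le\sqrt3$, the second inequality in \eqref{eq:proj} gives, for every $p\in\Pi_i$,
\[
\beta\nu^\pi(s)\ip{\Qb_i^\pi(s,\cdot),p(\cdot|s)-\pi_i(\cdot|s)}\le\sqrt3\,\norm{u_i(s)}_2 .
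\]
Multiply by $\nu^{p,\pi_{-i}}(s)/\nu^\pi(s)\le D$ and sum over $s$. By Lemma~\ref{lm:pd},
\[
\beta\big(\rho_i^{p,\pi_{-i}}-\rho_i^\pi\big)\le\sqrt3\,D\sum_s\norm{u_i(s)}_2\le\sqrt{3S}\,D\,\norm{u}_2 .
\]

The two steps give $\gap(t)^2\le12D^2S\big(\Phi(\pi^{t+1})-\Phi(\pi^t)\big)/\beta$. Summing over $t<T$ proves the theorem.
\end{proof}

\subsection{Notes on Previous Work}\label{app:notes}

The proof of the smoothness lemma in \citet[Lemma~4]{cheng} uses the inequality $\norm{xP_\pi}_2\le|\lambda_2(P_\pi)|\,\norm{x}_2$ for row vectors $x$ with $x\one=0$. This holds for symmetric matrices, but it does not follow from ergodicity.

For example, take the states $\{0,1\}^2$, and let $(b_1,b_2)$ move to $(b_2,0)$ or $(b_2,1)$ with equal probability. Every row of $P^2$ is uniform, so the chain is ergodic and $\lambda_2=0$. However, $x=\delta_{(0,0)}-\delta_{(0,1)}$ has $xP\ne0$. The same chain violates, at $t=1$, the mixing bound in their Lemma~3, on which their sample-based analysis relies.

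We make no claim about whether the smoothness lemma holds with its stated constant. The proofs in this paper use neither of these two lemmas.

\section{PROOFS OF SECTION 4}\label{app:4}

\begin{proof}[Proof of Lemma~\ref{lm:two}]
The error term in Lemma~\ref{lm:sim} is at most $(N-1)H(1+G)\sum_id_i^2$. With the choice \eqref{eq:choice}, this equals $\frac14(N-1)A_{\max}(S\kappa_0+2S^{3/2}\kappa_0^2)\norm{u}_2^2$, which is at most $\frac12L_\Phi\norm{u}_2^2$.

A second valid choice is $H=2\kappa_1$, $G=2\kappa$ and $d_i=\max_s\tv{u_i(s)}$. To check $G$, apply Lemma~\ref{lm:pd} and \eqref{eq:holder} to $\sigma^{i-1}$ and $\sigma^i$, with the indicator of $\{s:\nu^i(s)>\nu^{i-1}(s)\}$ as reward. To check $H$, note that $F:=(I-P_\pi+\one\nu^\pi)^{-1}=W+\one\nu^\pi$ satisfies $F\one=\one$. So $\kappa_1\ge1$, and $V^\pi$ differs from $F(r^\pi-\frac12\one)$ by a constant. Hence $\spn V^\pi\le\kappa_1$ and $\spn Q^\pi(s,\cdot)\le1+\kappa_1\le2\kappa_1$.

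With this choice the error is at most $\frac12(N-1)\kappa_1(1+2\kappa)\sum_{i,s}\norm{u_i(s)}_1^2$. Finally, $\kappa_1(1+2\kappa)\le\kappa_Q$ because $\kappa_1\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pq}]
Let $\pi=\pi^t$ and $\pi'=\pi^{t+1}$, and apply \eqref{eq:proj} with $y=\beta\Qb_i^\pi(s,\cdot)$. The first inequality gives $g_i(s)\ge\norm{u_i(s)}_2^2/\beta$. By the condition on $\beta$, the error in Lemma~\ref{lm:two} is at most $\frac{1-\Gamma}{2\beta}\norm{u}_2^2$. Since $\nu^i(s)\ge1-\Gamma$,
\[
\Delta_t:=\Phi(\pi^{t+1})-\Phi(\pi^t)\ge\frac1{2\beta}\sum_{i,s}\nu^i(s)\norm{u_i(s)}_2^2 .
\]
Let $B:=\kappa\sqrt{A_{\max}}+2/\beta$. For $p\in\Pi_i$, the second inequality in \eqref{eq:proj} and \eqref{eq:holder} give $\ip{\Qb_i^\pi(s,\cdot),p(\cdot|s)-\pi_i(\cdot|s)}\le B\norm{u_i(s)}_2$. By Lemma~\ref{lm:pd} and Jensen's inequality,
\[
\rho_i^{p,\pi_{-i}}-\rho_i^\pi\le B\sum_s\nu^{p,\pi_{-i}}(s)\norm{u_i(s)}_2
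\le B\Big(D\sum_s\nu^i(s)\norm{u_i(s)}_2^2\Big)^{1/2}\le B\sqrt{2\beta D\Delta_t}.
\]
The theorem follows from $\sum_{t<T}\sqrt{\Delta_t}\le\sqrt{TC_\Phi}$.
\end{proof}

\section{PROOFS OF SECTION 5}\label{app:5}

\begin{proof}[Proof of Theorem~\ref{thm:npg}]
Let $t<T$, $\pi=\pi^t$ and $\pi'=\pi^{t+1}$. For fixed $i$ and $s$, put
\[
x(a):=\beta\big(\Qb_i^\pi(s,a)-V_i^\pi(s)\big),\qquad
m_{i,s}:=\max_ax(a),\qquad
Z_{i,s}:=\sum_a\pi_i(a|s)e^{x(a)} .
\]
The function $x$ has mean zero under $\pi_i(\cdot|s)$, and $0\le m_{i,s}\le2\kappa\beta\le1$. The quantity $e^x-1-x$ is nonnegative, and it is at least $x^2/2$ for $x\ge0$. Hence $Z_{i,s}\ge1+c_Tm_{i,s}^2/2$. Since $\log(1+y)\ge2y/3$ on $[0,\frac12]$, we get $\log Z_{i,s}\ge c_Tm_{i,s}^2/3$.

The update rule says that $x(a)=\log\frac{\pi_i'(a|s)}{\pi_i(a|s)}+\log Z_{i,s}$. Average this under $\pi_i'(\cdot|s)$ and use Pinsker's inequality, $\mathrm{KL}(p\|q)\ge\frac12\norm{p-q}_1^2$:
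\[
\beta g_i(s)=\mathrm{KL}\big(\pi_i'(\cdot|s)\,\|\,\pi_i(\cdot|s)\big)+\log Z_{i,s}
\ge\frac12\norm{u_i(s)}_1^2+\frac{c_T}3m_{i,s}^2 .
\]
By the condition on $\beta$, the error in Lemma~\ref{lm:two} is at most $\frac{1-\Gamma}{2\beta}\sum_{i,s}\norm{u_i(s)}_1^2$. Also $\nu^i(s)\ge1-\Gamma$, and Lemma~\ref{lm:pd} gives $\beta\,\gap(t)\le\max_{i,s}m_{i,s}$. Therefore
\[
\Phi(\pi^{t+1})-\Phi(\pi^t)\ge\frac{(1-\Gamma)c_T}{3\beta}\sum_{i,s}m_{i,s}^2
\ge\frac{c_T\,\beta(1-\Gamma)}3\,\gap(t)^2 .
\]
Summing over $t<T$ proves the theorem.
\end{proof}

\end{document}
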